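\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\set}{\mathcal}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{A Short Proof of the Tight Lower Bound on the Relative Entropy
for Given Means and Variances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Among all pairs of probability measures on the real line with given
distinct means and given finite variances, the relative entropy is
minimized by a pair on two points. This paper gives a short proof of this
theorem of Nishiyama and Sason. The best test for $n$ samples from the
two-point pair is extended to a polynomial that is affine in each variable.
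The mean square errors of this polynomial depend only on the given moments,
and the law of large numbers completes the argument. No integral
representation of the relative entropy and no bound on the
$\chi^2$-divergence are used. The same inequality gives the known analogue
for R\'{e}nyi divergences of orders between $0$ and $1$.
\end{abstract}

\section{Introduction}
\label{section: introduction}

The relative entropy $D(P\|Q)$ governs the error exponent in binary
hypothesis testing and the decay of large-deviation probabilities. It is
therefore useful to bound it from below when only a few moments of $P$ and
$Q$ are available. Nishiyama and Sason \cite[Theorem~2]{NS20} determined the
best lower bound in terms of the means and variances. It is the principal
new result of their paper, and it is the theorem that we prove here.

The earlier proofs that we know go through the chi-squared divergence. In
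\cite{N19} and \cite{NS20}, $D(P\|Q)$ is written as an integral of
chi-squared divergences along the segment from $P$ to $Q$, an identity which
also appears in \cite{Audenaert,MMS19}. The Hammersley--Chapman--Robbins
(HCR) bound is applied at each point of the segment, and the resulting
integral is evaluated. The shortest version known to us uses the comparison
in \cite[Section~IV-B]{N21}. The mixtures of the two-point pair have the
same means and variances as those of $P$ and $Q$, and they attain the HCR
bound, so the integral need not be evaluated. That version still needs the
integral identity, the HCR bound and its case of equality. Extensions to
other $f$-divergences, and related bounds based on operator convexity, can
be found in \cite{N21,Salazar25,Bach}.

\subsection{Paper Contributions}

Our proof does without all three of these ingredients. It shows that $n$
samples distinguish $P$ from $Q$ as well as they distinguish the two-point
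pair, up to a factor of $2$ in the error (see
Proposition~\ref{prop: comparison}). This takes only multilinear
interpolation and the inequality $(1-t)^2+t^2\geq\frac12$. A constant factor
does not affect an error exponent, so the lower bound follows from the law
of large numbers. The argument involves no differentiation and no evaluation
of an integral, and it includes vanishing variances and infinite
divergences. The remaining assertions of \cite[Theorem~2]{NS20}, on
attainment and on equal means, take a few lines each. The latter assertion
is false in one degenerate case, which Theorem~\ref{thm: main} identifies.

As an application, Corollary~\ref{cor: Renyi} recovers the lower bound of
\cite{N21} on the R\'{e}nyi divergences of orders in $(0,1)$. The proof there
uses Lagrange multipliers, an analysis of mass escaping to infinity, and
discretization.

The tools are not new. Nussbaum and Szko{\l}a \cite[(10)--(13)]{NSz09}
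compared two testing problems up to a factor of $2$ by the same quadratic
inequality, and removed the factor by taking products, in their proof of the
quantum Chernoff lower bound. The limit that we take is the usual proof of
Stein's lemma (see, e.g., \cite[Chapter~11]{CT06}), and relative entropy
inequalities were deduced from that lemma in \cite{BS03}. The fact that the
second moment of a multilinear polynomial in independent variables depends
only on their first two moments is familiar from the invariance principle
\cite{MOO10}. Comparing with the two-point pair through its moments follows
\cite{N21}. Our contribution is to combine these facts into a proof of the
bound.

\subsection{Paper Organization}

Section~\ref{section: preliminaries} sets the notation.
Section~\ref{section: main results} states the theorem and the comparison
behind it, and Section~\ref{section: application} treats the R\'{e}nyi
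divergence. The longer proofs are collected in Section~\ref{section: proofs}.

\section{Preliminaries and Notation}
\label{section: preliminaries}

Logarithms are natural; another base multiplies all relative entropies by
the same constant. The probability measures $P$ and $Q$ have densities $p$
and $q$ with respect to a $\sigma$-finite measure $\mu$, whose choice does
not affect the quantities below. The $n$-fold products $P^n$ and $Q^n$ have
densities $p_n$ and $q_n$ with respect to $\mu^n$.

\begin{definition}
The \emph{relative entropy}, the \emph{chi-squared divergence} and the
\emph{R\'{e}nyi divergence} of order $\alpha\in(0,1)$ are, respectively,
\begin{gather}
D(P\|Q):=\int p\log\frac pq\,\dd\mu, \qquad
\chi^2(P\|Q):=\int\frac{(p-q)^2}{q}\,\dd\mu,\\
D_\alpha(P\|Q):=\frac1{\alpha-1}\log\int p^\alpha q^{1-\alpha}\,\dd\mu.
\end{gather}
They take values in $[0,\infty]$, with the usual conventions where a density
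vanishes. For $r,s\in[0,1]$, the \emph{binary relative entropy} is
$d(r\|s):=r\log\frac rs+(1-r)\log\frac{1-r}{1-s}$.
\end{definition}

\begin{definition}
For $\lambda>0$, let
\begin{align}\label{eq: def M}
M_\lambda(P,Q):=\int\min\{p,\lambda q\}\,\dd\mu .
\end{align}
This is the weighted error $P(\set{A}^{\mathrm{c}})+\lambda Q(\set{A})$ of
the likelihood-ratio test $\set{A}=\{p>\lambda q\}$.
\end{definition}

\section{Relations Between Divergences and Moments}
\label{section: main results}

\subsection{The Tight Lower Bound on the Relative Entropy}

\begin{theorem}[{\cite[Theorem~2]{NS20}}]\label{thm: main}
Let $P$ and $Q$ be Borel probability measures on $\Reals$ with means
$m_P,m_Q$ and finite variances $\sigma_P^2,\sigma_Q^2$.
\begin{enumerate}[a)]
\item Suppose that $m_P\neq m_Q$, and let
\begin{gather}
a:=m_P-m_Q,\qquad b:=a^2+\sigma_Q^2-\sigma_P^2,\qquad
v:=\sqrt{\sigma_P^2+\frac{b^2}{4a^2}},\\
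r:=\frac12+\frac{b}{4av},\qquad s:=r-\frac{a}{2v}.
\end{gather}
Then $v>0$, $r,s\in[0,1]$, and
\begin{align}\label{eq: main}
D(P\|Q)\geq d(r\|s).
\end{align}

\item In the setting of Item~a), let
\begin{align}\label{eq: points}
u_1:=m_P+2v(1-r),\qquad u_2:=m_P-2vr.
\end{align}
The probability measures $P_*,Q_*$ on $\{u_1,u_2\}$ with $P_*(u_1)=r$ and
$Q_*(u_1)=s$ have the given means and variances, and they attain
\eqref{eq: main}. If $\sigma_P>0$, then \eqref{eq: points} can be written as
\begin{align}\label{eq: points 2}
u_1=m_P+\sqrt{\frac{(1-r)\sigma_P^2}{r}},\qquad
u_2=m_P-\sqrt{\frac{r\sigma_P^2}{1-r}}.
\end{align}

\item Suppose that $m_P=m_Q$. The infimum of $D(P\|Q)$ over all pairs with
the given means and variances is $0$, unless $\sigma_Q=0<\sigma_P$, in which
case it is $\infty$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Section~\ref{subsection: proof main}.
\end{IEEEproof}

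\begin{remark}
The exception in Item~c) is not stated in \cite{NS20}, where the
constructions assume positive variances. Also, the points are given there by
\eqref{eq: points 2}, which contains the ratio $0/0$ if $\sigma_P=0$. The
form \eqref{eq: points} is valid in that case too.
\end{remark}

The substance of Theorem~\ref{thm: main} is the following comparison.

\begin{proposition}\label{prop: comparison}
Let $P$ and $Q$ be Borel probability measures on $\Reals$ with finite second
moments. Let $P_*$ and $Q_*$ be probability measures on a common two-element
set $\set{U}\subset\Reals$, having the same first and second moments as $P$
and $Q$, respectively. Then
\begin{align}\label{eq: comparison}
M_\lambda(P^n,Q^n)\leq 2\,M_\lambda(P_*^n,Q_*^n),
\qquad n\geq1,\ \lambda>0,
\end{align}
and consequently $D(P\|Q)\geq D(P_*\|Q_*)$.
\end{proposition}
\begin{IEEEproof}
See Section~\ref{subsection: proof comparison}.
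\end{IEEEproof}

\begin{remark}
The factor $2$ cannot be reduced. For $t\in(0,1)$, let
$P=(1-t)\delta_0+t\delta_1$ and $Q=(1-t)\delta_0+t\delta_{-1}$. The pair
$P_*,Q_*$ is supported on $\{\pm\sqrt t\}$, with $r=1-s=\frac12(1+\sqrt t)$.
Thus $M_1(P,Q)=1-t$ and $M_1(P_*,Q_*)=1-\sqrt t$, and the ratio $1+\sqrt t$
tends to $2$ as $t\uparrow1$. Here $P_*,Q_*$ are farther apart in total
variation than $P,Q$, so no channel maps $(P,Q)$ to $(P_*,Q_*)$. This is why
\eqref{eq: main} is not simply an instance of the data-processing inequality.
\end{remark}

\subsection{The Integral Relations}

The earlier proofs start from the integral relations of
\cite[Theorem~1]{NS20}. They are not used in this paper. We record them for
completeness, with the standard pointwise proof, for which we claim no
novelty (see also \cite{Audenaert,MMS19}).

\begin{proposition}\label{prop: integral}
Let $P$ and $Q$ be probability measures on an arbitrary measurable space,
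and let $R_t:=(1-t)P+tQ$. For $\theta\in[0,1]$,
\begin{align}\label{eq: integral}
D(P\|R_\theta)=\int_0^\theta\chi^2(P\|R_t)\,\frac{\dd t}{t},\qquad
\tfrac12\,\chi^2(R_{1-\theta}\|Q)
=\int_0^\theta\chi^2(R_{1-t}\|Q)\,\frac{\dd t}{t}.
\end{align}
\end{proposition}
\begin{IEEEproof}
Let $r_t:=(1-t)p+tq$. Wherever $p+q>0$,
\begin{align}
p\log\frac{p}{r_\theta}+r_\theta-p
=\int_0^\theta\frac{(p-r_t)^2}{r_t}\,\frac{\dd t}{t}.
\end{align}
Indeed, both sides vanish at $\theta=0$, have the derivative
$\theta(p-q)^2/r_\theta$ on $(0,1)$, and are continuous as maps from $[0,1]$
to $[0,\infty]$. Integrating with respect to $\mu$ and using Tonelli's
theorem gives the first identity. The second holds because
$\chi^2(R_{1-t}\|Q)=t^2\chi^2(P\|Q)$ for $t>0$.
\end{IEEEproof}

\begin{remark}
The second identity is displayed in \cite{NS20} with an extra factor
$\theta^2$ on its left side. The proof given there establishes the form in
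\eqref{eq: integral}.
\end{remark}

\section{Application to the R\'{e}nyi Divergence}
\label{section: application}

The next result is the part of \cite[Corollary~2]{N21} that concerns orders
in $(0,1)$. That corollary covers all orders in $[0,2]$.

\begin{corollary}\label{cor: Renyi}
In the setting of Items~a) and~b) of Theorem~\ref{thm: main},
$D_\alpha(P\|Q)\geq D_\alpha(P_*\|Q_*)$ for every $\alpha\in(0,1)$.
\end{corollary}
\begin{IEEEproof}
For $x,y>0$, splitting the integral at $\lambda=x/y$ gives
\begin{align}
\alpha(1-\alpha)\int_0^\infty\min\{x,\lambda y\}\,\lambda^{\alpha-2}\,
\dd\lambda=x^\alpha y^{1-\alpha},
\end{align}
and both sides vanish if $xy=0$. Integrating \eqref{eq: comparison} against
$\alpha(1-\alpha)\lambda^{\alpha-2}\,\dd\lambda$ therefore yields
\begin{align}
\Bigl(\int p^\alpha q^{1-\alpha}\,\dd\mu\Bigr)^n
\leq 2\,\bigl(r^\alpha s^{1-\alpha}+(1-r)^\alpha(1-s)^{1-\alpha}\bigr)^n.
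\end{align}
Take $n$-th roots and let $n\to\infty$.
\end{IEEEproof}

\section{Proofs}
\label{section: proofs}

\subsection{Proof of Proposition~\ref{prop: comparison}}
\label{subsection: proof comparison}

Let $\set{A}:=\{x\in\set{U}^n: P_*^n(x)>\lambda Q_*^n(x)\}$. Let $T$ be the
polynomial on $\Reals^n$ that is affine in each variable and equals the
indicator of $\set{A}$ on $\set{U}^n$; it is obtained by linear
interpolation in one coordinate at a time. Since
$(1-T)^2+T^2\geq\frac12$ everywhere,
\begin{align}
\tfrac12\int\min\{p_n,\lambda q_n\}\,\dd\mu^n
&\leq \E_{P^n}\bigl[(1-T)^2\bigr]+\lambda\,\E_{Q^n}\bigl[T^2\bigr]\\
&=\E_{P_*^n}\bigl[(1-T)^2\bigr]+\lambda\,\E_{Q_*^n}\bigl[T^2\bigr]
\label{eq: matching}\\
&=P_*^n(\set{A}^{\mathrm{c}})+\lambda\,Q_*^n(\set{A})
=M_\lambda(P_*^n,Q_*^n).
\end{align}
Equality \eqref{eq: matching} holds because $(1-T)^2$ and $T^2$ have degree
at most two in each variable, so by independence their expectations depend
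only on the first two moments of the coordinates. This proves
\eqref{eq: comparison}.

Suppose now that $D(P\|Q)<\gamma<D(P_*\|Q_*)$ for some real $\gamma$. By
\eqref{eq: def M},
\begin{align}\label{eq: LLN}
M_{\mathrm{e}^{n\gamma}}(P^n,Q^n)
=\E\biggl[\min\Bigl\{1,\
\exp\Bigl(n\gamma-\sum_{i=1}^n\log\frac{p(X_i)}{q(X_i)}\Bigr)\Bigr\}\biggr],
\end{align}
where the $X_i$ are independent with law $P$. The summands have mean
$D(P\|Q)<\gamma$, so \eqref{eq: LLN} tends to $1$ by the law of large numbers
and bounded convergence. In the same formula for $(P_*,Q_*)$, the summands
take at most two values in $(-\infty,\infty]$ and have mean
$D(P_*\|Q_*)>\gamma$, so the limit is $0$. Then \eqref{eq: comparison} gives
$1\leq0$, a contradiction.

\subsection{Proof of Theorem~\ref{thm: main}}
\label{subsection: proof main}

\emph{Items a) and b).} Let $c:=m_P-\frac{b}{2a}$. The measures $P$ and $Q$
have the same second moment about $c$:
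\begin{align}\label{eq: center}
\sigma_Q^2+(m_Q-c)^2=\sigma_Q^2+a^2-b+\frac{b^2}{4a^2}=v^2
=\sigma_P^2+(m_P-c)^2.
\end{align}
Hence $m_P$ and $m_Q$ lie in $[c-v,c+v]$, and $v>0$ because they are
distinct. Let $P_*$ and $Q_*$ be the probability measures on $\{c-v,c+v\}$
with means $m_P$ and $m_Q$. Their masses at $c+v$ are
\begin{align}
\frac12+\frac{m_P-c}{2v}=r,\qquad \frac12+\frac{m_Q-c}{2v}=s,
\end{align}
so $r,s\in[0,1]$, $c+v=u_1$ and $c-v=u_2$. Both measures have second moment
$v^2$ about $c$, so by \eqref{eq: center} their variances are $\sigma_P^2$
and $\sigma_Q^2$. Proposition~\ref{prop: comparison} now gives
\begin{align}
D(P\|Q)\geq D(P_*\|Q_*)=d(r\|s).
\end{align}
Finally, the variance of $P_*$ is $\sigma_P^2=4v^2r(1-r)$, which turns
\eqref{eq: points} into \eqref{eq: points 2} when $\sigma_P>0$.

\emph{Item c).} Let $m$ be the common mean. If $\sigma_Q=0$, then
$Q=\delta_m$, so $D(P\|Q)$ is $0$ if $\sigma_P=0$ and $\infty$ otherwise. If
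$\sigma_Q>0$, we use a three-point variant of the constructions in
\cite{NS20}. For small $\varepsilon>0$, let $P_\varepsilon$ put mass
$\frac12\varepsilon\sigma_P^2$ at each of the points
$m\pm\varepsilon^{-1/2}$ and its remaining mass at $m$. Define
$Q_\varepsilon$ in the same way with $\sigma_Q^2$. These measures have the
given means and variances, and
\begin{align}
D(P_\varepsilon\|Q_\varepsilon)
=d\bigl(\varepsilon\sigma_P^2\,\|\,\varepsilon\sigma_Q^2\bigr)\to0
\qquad\text{as }\varepsilon\downarrow0.
\end{align}

\end{document}
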